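# A dichotomy for the convergence of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bounded convergence of partial operators, a construction which includes sums and compositions. For maximal monotone operators of type (D) on arbitrary Banach spaces we prove a dichotomy. Under the qualification condition of Penot and Zălinescu, the partial operator is a locally Hölder function of the data, with the optimal exponent 1/2. Without that condition, every operator of type (D) is a limit of partial operators of approximating data. If the approximating operators are merely maximal monotone, the convergence theorem fails in every nonreflexive space.

*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 49J53, 46B10.

*Key words and phrases.* Bounded convergence, Fitzpatrick function, Hölder stability, maximal monotone operator, qualification condition, type (D).

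## 1. Introduction

The monotone operators met in variational inequalities and evolution problems are usually assembled from simpler ones by sums and compositions. When the ingredients are approximated, one needs to know whether the assembled operators converge, and how fast.

For sums, this question was treated by Attouch–Moudafi–Riahi [3] and Pennanen–Revalski–Théra [12] in Hilbert spaces under an interiority assumption, and by Pennanen–Rockafellar–Théra [13] in finite dimensions. The most general answer we know is the theorem of Penot and Zălinescu [14, Thm. 4.3]. It asserts that, in reflexive spaces and under a condition of Attouch–Brezis type, bounded convergence passes from maximal monotone operators on $X\times Y$ to their partial operators on $X$. It gives no rate. Outside reflexive spaces, maximality of partial operators is known for the class (D) of Gossez [19], and lower limits in that class are studied in [5]. For general operators, maximality of sums has recently been shown to fail ([21], [4]).

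In this note we extend the theorem of [14] to operators of type (D) on arbitrary Banach spaces, with an explicit Hölder estimate whose exponent 1/2 is optimal. We also prove a strong converse: if the qualification condition fails, the partial operators of suitable everywhere defined approximations converge to any prescribed operator of type (D) (Theorem 4.4). In reflexive spaces every maximal monotone operator is of type (D), so the estimate and the converse strengthen [14] in its own setting. Finally, we show that in no nonreflexive space does the theorem extend to all maximal monotone operators, even when all the partial operators involved are maximal (Theorem 4.6).

## 2. Gap functions and operators of type (D)

All spaces are real Banach spaces. Products carry the $\ell^2$-norm, $U$ denotes the closed unit ball of the space at hand, and operators are identified with their graphs. For sets $A,B$ and $\rho>0$ put
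$$e_\rho(A,B):=\sup\{d(a,B)\mid a\in A\cap\rho U\},\qquad d_\rho(A,B):=\max\{e_\rho(A,B),e_\rho(B,A)\},$$
with $e_\rho(A,B)=0$ if $A\cap\rho U=\emptyset$. *Bounded convergence*, written $(A_n)\xrightarrow{b}A$, means that $d_\rho(A_n,A)\to0$ for every $\rho>0$.

For $w=(x,x^*)\in X\times X^*$ let $c(w):=\langle x,x^*\rangle$ and $\delta(w):=c(w)+\frac12\|w\|^2$. Both functions are Lipschitz on bounded sets, and $|c|\le\frac12\|\cdot\|^2$. A set $M\subset X\times X^*$ is *monotone* if $c(m-m')\ge0$ for all $m,m'\in M$. Its *gap function* and its *Fitzpatrick function* [7] are
$$\gamma_M(w):=\sup_{m\in M}\,(-c(w-m)),\qquad f_M:=\gamma_M+c.$$
The function $f_M$ is convex and lower semicontinuous (lsc), and $\gamma_M$ vanishes on $M$ when $M$ is monotone. Since $c$ is quadratic, for $t\in(0,1)$ one has
$$\gamma_M((1-t)w_0+tw_1)\le(1-t)\gamma_M(w_0)+t\gamma_M(w_1)+t(1-t)\,c(w_0-w_1).\tag{2.1}$$

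A maximal monotone operator $M$ is of *type* (D) [8] if every point of $X^{**}\times X^*$ monotonically related to $M$ is the weak\*×norm limit of a bounded net in $M$. We then write $M\in\mathfrak D(X)$. We only use this notion through the following known characterizations.

**Lemma 2.1** ([10], [11], [17, Thms. 2.2, 2.7], [19, Thm. 12])**.** *For $M\subset X\times X^*$ the following are equivalent:*

(a) *$M\in\mathfrak D(X)$;*

(b) *$M$ is closed and monotone, and $\inf_{m\in M}\delta(w-m)=0$ for every $w\in X\times X^*$;*

(c) *$M=\{w\mid h(w)=c(w)\}$ for a proper lsc convex function $h$ with $h\ge c$ on $X\times X^*$ and $h^*\ge c$ on $X^*\times X^{**}$.*

*In this case one may take $h=f_M$.*

By (c), the class $\mathfrak D$ contains the subdifferentials of proper lsc convex functions. It is stable under translations, finite products, and the changes of variables $M\mapsto S^*MS$ with $S$ an isomorphism.

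The next lemma replaces [14, Lemma 2.3]. Its first assertion is [20, Thm. 3.1]; it appears with the constant 4 in [19].

**Lemma 2.2.** *Let $M\in\mathfrak D(X)$ and $w\in X\times X^*$.*

(a) *One has $d(w,M)^2\le2\gamma_M(w)$.*

(b) *If $m\in M$ and $\delta(w-m)\le1$, then $\|w-m\|\le3d(w,M)+2$.*

*Proof.* (a) For $m\in M$ we have $\frac12\|w-m\|^2\le\delta(w-m)+\gamma_M(w)$. Apply Lemma 2.1(b).

(b) Let $m_0\in M$, $s:=\|w-m\|$ and $b:=\|w-m_0\|$. Then
$$0\le c(m-m_0)\le c(m-w)+sb+\tfrac12b^2\le1-\tfrac12s^2+sb+\tfrac12b^2.$$
Hence $(s-b)^2\le2+2b^2$, and so $s\le3b+2$. □

## 3. Approximation and extension results

We begin with two properties of limits. In Hilbert spaces the second one is proved in [1].

**Proposition 3.1.** *Let $M_n\subset X\times X^*$ be monotone, and let $M\subset X\times X^*$ be nonempty and closed.*

(a) *If $M\in\mathfrak D(X)$ and $e_\rho(M,M_n)\to0$ for every $\rho>0$, then $(M_n)\xrightarrow{b}M$.*

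(b) *If $M_n\in\mathfrak D(X)$ for all $n$ and $(M_n)\xrightarrow{b}M$, then $M\in\mathfrak D(X)$.*

*Proof.* (a) Let $w_n\in M_n$ be bounded, with $n$ running through an infinite set of indices. Choose $m_n\in M$ with $\delta(w_n-m_n)\le1/n$. By Lemma 2.2(b), $(m_n)$ is bounded, so there are $m_n'\in M_n$ with $\|m_n-m_n'\|\to0$. From $c(w_n-m_n')\ge0$ we get $\liminf c(w_n-m_n)\ge0$. Since $\frac12\|w_n-m_n\|^2\le1/n-c(w_n-m_n)$, it follows that $d(w_n,M)\to0$.

(b) The set $M$ is monotone, by continuity of $c$. Given $w$, choose $m_n\in M_n$ with $\delta(w-m_n)\le1/n$. The sequence $(d(w,M_n))$ is bounded, hence so is $(m_n)$, by Lemma 2.2(b). Thus there are $m_n'\in M$ with $\|m_n-m_n'\|\to0$. Then $\delta(w-m_n')\to0$, and Lemma 2.1 applies. □

The converse part of our main theorem rests on joining bounded pieces of two unrelated operators. Zorn's lemma would not give an extension of type (D). We use instead a partial infimal convolution, as in [18] and [19], with a convex function which switches from one operator to the other across a hyperplane.

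**Proposition 3.2.** *Let $T_1,T_2\in\mathfrak D(Z)$, let $S_i\subset T_i$ be nonempty bounded sets, and let $e^*\in Z^*$ satisfy*
$$\sup_{z\in\operatorname{dom}S_1}\langle z,e^*\rangle<\inf_{z\in\operatorname{dom}S_2}\langle z,e^*\rangle .$$
*Then for every sufficiently large $K$ there is an everywhere defined $T\in\mathfrak D(Z)$ containing $S_1$ and $S_2+(0,Ke^*)$.*

*Proof.* Choose $\alpha\in\mathbb R$ and $\eta>0$ such that $\langle\cdot,e^*\rangle\le\alpha-\eta$ on $\operatorname{dom}S_1$ and $\langle\cdot,e^*\rangle\ge\alpha+\eta$ on $\operatorname{dom}S_2$. Fix $(a_i,a_i^*)\in S_i$ and $L>\sup\{\|s\|\mid s\in S_1\cup S_2\}$, and let $K\ge4L^2/\eta$. For $z\in Z$ and $u=(u_1,u_2)\in Z^2$ put
$$\begin{aligned}k_1(z,u)&:=L\|z-u_1\|-\langle u_2-a_2,a_2^*\rangle,\\ k_2(z,u)&:=L\|z-u_2\|-\langle u_1-a_1,a_1^*\rangle+K(\langle z,e^*\rangle-\alpha).\end{aligned}$$
The function $k:=\max\{k_1,k_2\}$ is convex and Lipschitz.

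If $z\in\operatorname{dom}S_1$, then $k_2\le4L^2-K\eta\le0=k_1$ at $(z,z,a_2)$. If $z\in\operatorname{dom}S_2$, then $k_1\le4L^2\le K\eta\le k_2$ at $(z,a_1,z)$. Consequently, whenever $\|b^*\|\le L$,
$$\begin{aligned}(b^*,-b^*,-a_2^*)&\in\partial k(z,z,a_2)&&\text{for }z\in\operatorname{dom}S_1,\\ (b^*+Ke^*,-a_1^*,-b^*)&\in\partial k(z,a_1,z)&&\text{for }z\in\operatorname{dom}S_2.\end{aligned}\tag{3.1}$$

Let $f$ be the Fitzpatrick function of $T_1\times T_2\in\mathfrak D(Z^2)$, and define the convex function
$$h(z,z^*):=\inf_{u,u^*}\{f(u,u^*)+k(z,u)+k^*(z^*,-u^*)\}.$$
From $f\ge c$ and the Fenchel–Young inequality we get $h\ge c$. Equality holds at $(z,z^*)$ if $(z^*,-u^*)\in\partial k(z,u)$ for some $(u,u^*)\in T_1\times T_2$. By (3.1), therefore, $h=c$ on $S_1$ and on $S_2+(0,Ke^*)$.

To compute $h^*$, consider the proper lsc convex functions
$$\phi_1(z,u,z^*,u^*):=f(u,u^*),\qquad\phi_2(z,u,z^*,u^*):=k(z,u)+k^*(z^*,-u^*).$$
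The points on the left of (3.1) belong to $\operatorname{dom}k^*$. Taking midpoints, we see that the set
$$\{u^*\mid(z^*,-u^*)\in\operatorname{dom}k^*\text{ for some }z^*\}$$
contains $\frac12(a_1^*+LU)\times\frac12(a_2^*+LU)$, which is a neighborhood of $(a_1^*,a_2^*)$. Moreover, $f$ is finite at $((a_1,a_2),(a_1^*,a_2^*))$, the function $\phi_1$ does not depend on $(z,z^*)$, and $k$ is finite everywhere. Hence $0\in\operatorname{int}(\operatorname{dom}\phi_1-\operatorname{dom}\phi_2)$.

By the Attouch–Brezis theorem [2], $(\phi_1+\phi_2)^*$ is then the infimal convolution of $\phi_1^*$ and $\phi_2^*$. Evaluating it at $(p^*,0,p^{**},0)$ gives
$$h^*(p^*,p^{**})=\inf_{v^*,v^{**}}\{f^*(v^*,v^{**})+k^*(p^*,-v^*)+k^{**}(p^{**},v^{**})\}\ge\langle p^*,p^{**}\rangle,$$
where we used $f^*\ge c$ and the Fenchel–Young inequality for $k^*$.

The lsc hull $\bar h$ of $h$ satisfies $c\le\bar h\le h$ and $\bar h^*=h^*\ge c$. By Lemma 2.1, the set $T:=\{\bar h=c\}$ belongs to $\mathfrak D(Z)$, and it contains the two given sets. Its range is bounded because $\operatorname{dom}k^*$ is bounded. A maximal monotone operator with bounded range is everywhere defined, by the Debrunner–Flor lemma [15, Lemma 1.7]. □

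The last result of this section is a tool for Theorem 4.6. It imitates the operator on $c_0$ of Bueno and Svaiter [6], which derives from an example of Gossez, with James's sequences in place of the unit vectors.

**Lemma 3.3.** *If $X$ is not reflexive, there is a maximal monotone $T\subset X\times X^*$ such that*
$$\|x\|\le3,\qquad\|x^*\|\ge\tfrac1{12},\qquad\langle x,x^*\rangle\ge-6\qquad\forall(x,x^*)\in T.$$

*Proof.* By James's theorem [9], there are sequences $(x_i)$ and $(x_j^*)$ in the unit balls with $\langle x_i,x_j^*\rangle=\frac12$ for $j\le i$ and $\langle x_i,x_j^*\rangle=0$ for $j>i$. Let $x_\infty^*$ be a weak\* cluster point of $(x_{2k}^*)$; it vanishes at every $x_i$. Put
$$a_k:=\tfrac12(x_{2k-1}+x_{2k}),\qquad a_k^*:=x_\infty^*-x_{2k}^*.$$
Then $\|a_k\|\le1$, $\|a_k^*\|\le2$, and $\limsup_k\langle x,a_k^*\rangle\ge0$ for every $x$. Also, $\langle a_k,a_j^*\rangle$ equals $-\frac12$, $-\frac14$ or $0$ according as $j<k$, $j=k$ or $j>k$. Hence $\langle a_k-a_j,a_k^*-a_j^*\rangle=0$ for all $j,k$.

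Adjoin to the pairs $(a_k,a_k^*)$ all pairs $(a,tb^*)$ with $\|a\|=\langle a,b^*\rangle=2$, $\|b^*\|=1$ and $t\ge6$. The new pairs lie in the normal cone operator of $2U$, and $\langle a-a_k,tb^*-a_k^*\rangle\ge t-6\ge0$. So the union is monotone. Let $T_0$ be a maximal monotone extension of it, and let $(x,x^*)\in T_0$.

If $\|x\|>2$, testing against $(a,tb^*)$ with $a=2x/\|x\|$ gives $\langle x-a,x^*\rangle\ge t(\|x\|-2)$ for all $t\ge6$, which is impossible. Thus $\|x\|\le2$, and
$$0\le\langle x-a_k,x^*-a_k^*\rangle\le3\|x^*\|-\langle x,a_k^*\rangle-\tfrac14\qquad\forall k.$$
It follows that $\|x^*\|\ge\frac1{12}$. Take $T:=T_0-(a_1,0)$. The first two bounds hold for $T$, and the third follows from $(0,a_1^*)\in T$. □

## 4. Stability of partial operators

From now on $Y\ne\{0\}$. The *partial operator* of $F\subset X\times Y\times X^*\times Y^*$ is
$$G(F):=\{(x,x^*)\mid(x,0,x^*,y^*)\in F\text{ for some }y^*\in Y^*\}.$$
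It is monotone whenever $F$ is. The qualification condition of [14] reads
$$Y=\mathbb R_+\operatorname{Pr}_YF.\tag{4.1}$$
The question of maximality is settled by a result of Voisei and Zălinescu.

**Lemma 4.1** ([19, Thm. 14])**.** *If $F\in\mathfrak D(X\times Y)$ and $0\in\operatorname{int}\operatorname{Pr}_Y(\operatorname{dom}f_F)$, then $G(F)\in\mathfrak D(X)$ and $0\in\operatorname{int}\operatorname{Pr}_YF$.*

We need a quantitative form of (4.1). For $r,R>0$, we say that $F$ *satisfies* $Q(r,R)$ if
$$rU\subset\overline{\operatorname{conv}}\,\operatorname{Pr}_Y(F\cap RU).$$
This forces $r\le R$. By the separation theorem, $Q(r,R)$ is equivalent to
$$\sup\{\langle v,y^*\rangle\mid v\in\operatorname{Pr}_Y(F\cap RU)\}\ge r\|y^*\|\qquad\forall y^*\in Y^*.\tag{4.2}$$
Assertion (c) below is an explicit version of [14, Thm. 4.1].

**Lemma 4.2.** *Let $F\subset X\times Y\times X^*\times Y^*$ be monotone.*

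(a) *If $F$ satisfies $Q(r,R)$ and $e_R(F,F')<r/2$, then $F'$ satisfies $Q(r/2,2R)$.*

(b) *Under $Q(r,R)$, each $v\in Y$ with $\|v\|<r$ is the $Y$-component of a point $z$ with $\|z\|\le R$ and $\gamma_F(z)\le R^2$.*

(c) *Under $Q(r,R)$, if $(x,0,x^*,y^*)\in F$ and $\|(x,x^*)\|\le\rho$, then $\|y^*\|\le(R+\rho)^2/(2r)$.*

(d) *Condition (4.1) implies $Q(r,R)$ for some $r,R$. If $F\in\mathfrak D(X\times Y)$ satisfies some $Q(r,R)$, then (4.1) holds and $G(F)\in\mathfrak D(X)$.*

*Proof.* (a) Every point of $F\cap RU$ is within $r/2$ of a point of $F'\cap2RU$. Use (4.2).

(b) Let $C:=\overline{\operatorname{conv}}(F\cap RU)$. Choose $\theta\in(0,1)$ with $v_0:=v/(1-\theta)\in rU$. Since $rU\subset\operatorname{cl}\operatorname{Pr}_YC$, we can choose inductively $z_k\in C$ such that $v_{k+1}:=(v_k-\operatorname{Pr}_Yz_k)/\theta\in rU$. Then $z:=(1-\theta)\sum_{k\ge0}\theta^kz_k$ lies in $C$, and $\operatorname{Pr}_Yz=v$. On $F\cap RU$ we have $f_F=c\le R^2/2$. Hence $f_F\le R^2/2$ on $C$, and $\gamma_F(z)\le R^2$.

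(c) For $z=(u,v,u^*,v^*)\in F\cap RU$, monotonicity gives
$$\langle v,y^*\rangle\le c(z-(x,0,x^*,0))\le\tfrac12(R+\rho)^2.$$
Use (4.2).

(d) Put $C_k:=\overline{\operatorname{conv}}\operatorname{Pr}_Y(F\cap kU)$. Applying (4.1) to $y$ and $-y$ shows that $Y=\bigcup_kk(C_k\cap(-C_k))$. By Baire's theorem, some $C_k$ is a neighborhood of $0$. The second assertion follows from (b) and Lemma 4.1. □

The basic estimate requires no maximality, and it is linear in the perturbation. The square root enters only when a gap is converted into a distance. We correct the $Y$-component by a convex combination, a device due to Robinson [16].

**Proposition 4.3.** *Let $F,F'$ be monotone and satisfy $Q(r,R)$. For $\rho>0$ put $\beta:=R+\rho$ and $\hat\rho:=2\beta^2/r$, and suppose that $e_{\hat\rho}(F',F)<\varepsilon\le r$. Then for each $w'\in G(F')\cap\rho U$ there is $w\in X\times X^*$ with*
$$\|w-w'\|\le2\beta\varepsilon/r,\qquad\gamma_{G(F)}(w)\le8\beta^2\varepsilon/r.$$
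*If moreover $F\in\mathfrak D(X\times Y)$, then $e_\rho(G(F'),G(F))\le6\beta\sqrt{\varepsilon/r}$.*

*Proof.* Write $w'=(x,x^*)$ and take $z'=(x,0,x^*,y^*)\in F'$. Lemma 4.2(c) gives $\|y^*\|\le\beta^2/(2r)$. As $r\le R\le\beta$, we have $\|z'\|\le\hat\rho$. So there is $z_0=(u_0,v_0,u_0^*,v_0^*)\in F$ with $\|z_0-z'\|<\varepsilon$. In particular $\|v_0\|<\varepsilon$.

By Lemma 4.2(b), there is $z_1=(u_1,v_1,u_1^*,v_1^*)\in RU$ with $v_1=-(r/\varepsilon)v_0$ and $\gamma_F(z_1)\le R^2$. Put
$$t:=\frac{\varepsilon}{r+\varepsilon},\qquad z:=(1-t)z_0+tz_1,\qquad w_i:=(u_i,u_i^*),\qquad w:=(1-t)w_0+tw_1.$$
Then $\|w-w'\|\le\varepsilon+t\beta\le2\beta\varepsilon/r$.

The $Y$-component of $z$ is zero. Thus $c(z-(a,0,a^*,b^*))=c(w-(a,a^*))$ for all $a,a^*,b^*$, and so $\gamma_{G(F)}(w)\le\gamma_F(z)$. Next, we have
$$\|w_0-w_1\|\le2\beta,\qquad\|v_0-v_1\|\le2r,\qquad\|v_0^*-v_1^*\|\le\frac{\beta^2}{2r}+2R.$$
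Therefore
$$c(z_0-z_1)=c(w_0-w_1)+\langle v_0-v_1,v_0^*-v_1^*\rangle\le2\beta^2+\beta^2+4rR\le7\beta^2.$$
Since $\gamma_F(z_0)=0$, inequality (2.1) yields $\gamma_F(z)\le t(R^2+7\beta^2)\le8\beta^2\varepsilon/r$.

If $F\in\mathfrak D(X\times Y)$, then $G(F)\in\mathfrak D(X)$ by Lemma 4.2(d). Lemma 2.2(a) gives $d(w,G(F))\le4\beta\sqrt{\varepsilon/r}$, and the last assertion follows because $\varepsilon/r\le\sqrt{\varepsilon/r}$. □

We can now prove the main result.

**Theorem 4.4.** *Let $X$ and $Y\neq\{0\}$ be Banach spaces, and let $F\in\mathfrak D(X\times Y)$.*

(a) *Suppose that (4.1) holds. Then there are $r,R>0$ with the following property. If $F',F''\in\mathfrak D(X\times Y)$ satisfy $e_R(F,F')<r$ and $e_R(F,F'')<r$, then $G(F'),G(F'')\in\mathfrak D(X)$, and for every $\rho>0$, with $\hat\rho:=2(R+\rho)^2/r$,*
$$d_\rho(G(F'),G(F''))\le6(R+\rho)\sqrt{d_{\hat\rho}(F',F'')/r}\qquad\text{whenever }d_{\hat\rho}(F',F'')<r.\tag{4.3}$$
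*In particular, if $F_n\in\mathfrak D(X\times Y)$ and $(F_n)\xrightarrow{b}F$, then $G(F)$ and, for large $n$, $G(F_n)$ belong to $\mathfrak D(X)$, and $(G(F_n))\xrightarrow{b}G(F)$.*

(b) *Suppose that (4.1) fails. Then for every $H\in\mathfrak D(X)$ there are everywhere defined operators $F_n\in\mathfrak D(X\times Y)$, with $G(F_n)\in\mathfrak D(X)$, such that*
$$(F_n)\xrightarrow{b}F\qquad\text{and}\qquad(G(F_n))\xrightarrow{b}H.$$

*Proof.* (a) By Lemma 4.2(d), we may choose $r,R$ so that $F$ satisfies $Q(2r,R/2)$. By Lemma 4.2(a), $F'$ and $F''$ satisfy $Q(r,R)$, so their partial operators belong to $\mathfrak D(X)$. Apply Proposition 4.3 to the pair $F',F''$ in both orders, and let $\varepsilon$ decrease to $d_{\hat\rho}(F',F'')$. This gives (4.3). For the last assertion take $F'=F$ and $F''=F_n$.

(b) Let $n$ be so large that $F\cap nU$ and $H\cap nU$ are nonempty. By Lemma 4.2(d), $F$ does not satisfy $Q(1/n,n)$. Hence there are $y_n\in n^{-1}U$ and $y_n^*\in Y^*$ such that
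$$\sup\{\langle v-y_n,y_n^*\rangle\mid v\in\operatorname{Pr}_Y(F\cap nU)\}<0.$$
Apply Proposition 3.2 in $Z:=X\times Y$ with $e^*:=(0,y_n^*)$ and
$$S_1:=(F\cap nU)-(0,y_n,0,0),\qquad S_2:=\{(x,0,x^*,0)\mid(x,x^*)\in H\cap nU\}.$$
Here $T_1$ is a translate of $F$, and $T_2$ is the product of $H$ with the zero operator on $Y$. We obtain an everywhere defined $F_n\in\mathfrak D(X\times Y)$ containing $S_1$ and $S_2+(0,0,0,K_ny_n^*)$ for some $K_n$.

Thus $e_n(F,F_n)\le1/n$ and $H\cap nU\subset G(F_n)$. Both convergences now follow from Proposition 3.1(a), and $G(F_n)\in\mathfrak D(X)$ by Lemma 4.2(d). □

By Proposition 3.1(b), no nonempty closed set outside $\mathfrak D(X)$ can play the role of $H$ in (b). The set of possible limits is therefore either the singleton $\{G(F)\}$ or the whole of $\mathfrak D(X)$.

The proof gives (4.3) for any two operators of type (D) satisfying $Q(r,R)$. Its order is exact, both in the perturbation and in $r$, already for translates of a subdifferential in the plane.

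**Example 4.5.** Let $X=Y=\mathbb R$, $0<r\le1$ and $\phi(x,y):=\max\{x^2,y/r\}$. For $0\le t<r$ put $F_t:=\partial\phi-(0,t,0,0)$. Each $F_t$ contains $(2,\pm r,4,0)$, so it satisfies $Q(r,5)$. Clearly $d_\rho(F_t,F_0)\le t$ for all $\rho$. The operator $G(F_0)$ is the line $x^*=2x$, whereas $(\sqrt{t/r},0,0,1/r)\in F_t$. Hence
$$d_1(G(F_t),G(F_0))\ge\tfrac2{\sqrt5}\sqrt{t/r}.$$

It remains to examine the assumption on the type of the operators.

**Theorem 4.6.** *For a Banach space $X$ the following are equivalent:*

(a) *$X$ is reflexive;*

(b) *whenever $F,F_n$ are maximal monotone on $X\times\mathbb R$, $F$ satisfies (4.1) and $(F_n)\xrightarrow{b}F$, one has $(G(F_n))\xrightarrow{b}G(F)$.*

*If $X$ is not reflexive, then (b) fails with $F$ the normal cone operator of $\{0\}\times\mathbb R$ and with every $G(F_n)$ maximal monotone.*

*Proof.* The implication (a) ⇒ (b) is contained in [14, Thm. 4.3]. Suppose that $X$ is not reflexive, and let
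$$F:=\{(0,y,u^*,0)\mid y\in\mathbb R,\ u^*\in X^*\}.$$
This operator is of type (D) and satisfies (4.1). Take $T$ from Lemma 3.3 and put $\lambda_n:=n^{-3}/(3n+6)$. The operator $T_n:=\{(\lambda_nx,x^*)\mid(x,x^*)\in T\}$ is maximal monotone.

Consider the two monotone sets
$$\{(x,0,x^*,0)\mid(x,x^*)\in T_n\}\qquad\text{and}\qquad\{(0,y,u^*,y/n)\mid|y|\ge1/n,\ \|u^*\|\le n\}.$$
Their union is monotone, because for $(x,x^*)\in T$, $|y|\ge1/n$ and $\|u^*\|\le n$,
$$\lambda_n\langle x,x^*-u^*\rangle+y^2/n\ge-\lambda_n(6+3n)+n^{-3}=0.$$
Let $F_n$ be a maximal monotone extension of this union.

The second set shows that $e_\rho(F,F_n)\le(\rho+2)/n$ for $n\ge\rho$. Thus $(F_n)\xrightarrow{b}F$ by Proposition 3.1(a). On the other hand, $G(F_n)$ is monotone and contains $T_n$, so $G(F_n)=T_n$. Consequently $d((0,0),G(F_n))\ge\frac1{12}$ for all $n$, although $(0,0)\in G(F)$. □

## 5. Applications to sums and compositions

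We use the change of variables of [14, Section 5]. For $A\in L(X,Y)$ put
$$\Lambda_A(x,v,x^*,v^*):=(x,\,v-Ax,\,x^*+A^*v^*,\,v^*).$$
If $M\in\mathfrak D(X)$ and $N\in\mathfrak D(Y)$, then $F:=\Lambda_A(M\times N)$ equals $S^*(M\times N)S$ with $S(x,y):=(x,y+Ax)$. Hence $F\in\mathfrak D(X\times Y)$, and
$$G(F)=M+A^*NA,\qquad\operatorname{Pr}_YF=\operatorname{dom}N-A(\operatorname{dom}M).$$

**Corollary 5.1.** *Let $M,M_n\in\mathfrak D(X)$ and $N,N_n\in\mathfrak D(Y)$ satisfy $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$, and let $(A_n)$ converge to $A$ in $L(X,Y)$. Suppose that $Y=\mathbb R_+(A(\operatorname{dom}M)-\operatorname{dom}N)$. Then $M+A^*NA$ and, for large $n$, $M_n+A_n^*N_nA_n$ are of type (D). For each $\rho>0$ there are $C,\sigma>0$ such that, for large $n$,*
$$d_\rho(M_n+A_n^*N_nA_n,\,M+A^*NA)\le C\big(d_\sigma(M_n,M)+d_\sigma(N_n,N)+\|A_n-A\|\big)^{1/2}.$$

*Proof.* Let $F_n:=\Lambda_{A_n}(M_n\times N_n)$ and $\kappa:=1+\sup_n\|A_n\|$. We have $\Lambda_A^{-1}=\Lambda_{-A}$ and $\|\Lambda_A-\Lambda_B\|\le\|A-B\|$. So $\Lambda_A$, $\Lambda_{A_n}$ and their inverses have norm at most $\kappa$, and for every $s>0$,
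$$d_s(F_n,F)\le\kappa\big(d_{\kappa s}(M_n,M)+d_{\kappa s}(N_n,N)\big)+\kappa s\|A_n-A\|.$$
Apply Theorem 4.4(a). □

The exponent is optimal for sums as well. Indeed, if $F_t$ is as in Example 4.5 and $N$ is the normal cone operator of $\mathbb R\times\{0\}$, then $F_t+N$ is the product of $G(F_t)$ with the normal cone operator of $\{0\}$.

Perturbations of a sum must act on the two terms separately, so the converse needs its own argument.

**Corollary 5.2.** *Let $\dim X\ge2$ and $M,N\in\mathfrak D(X)$. The following are equivalent:*

(a) *$X=\mathbb R_+(\operatorname{dom}M-\operatorname{dom}N)$;*

(b) *$(M_n+N_n)\xrightarrow{b}M+N$ for all sequences in $\mathfrak D(X)$ with $(M_n)\xrightarrow{b}M$ and $(N_n)\xrightarrow{b}N$;*

(c) *$(M_n+N_n)$ converges boundedly to some set for all such sequences of everywhere defined operators.*

*Proof.* Corollary 5.1 gives (a) ⇒ (b), and (b) ⇒ (c) is trivial. Suppose that (a) fails. Fix $u_0\in\operatorname{dom}M$ and $v_0\in\operatorname{dom}N$. For large $n$ these points belong to $D_n:=\operatorname{dom}(M\cap nU)$ and $E_n:=\operatorname{dom}(N\cap nU)$, respectively.

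By Lemma 4.2(d), $F:=\Lambda_I(M\times N)$ does not satisfy $Q(1/n,4n)$. Since $E_n-D_n\subset\operatorname{Pr}_Y(F\cap4nU)$, there are $y_n\in n^{-1}U$ and $e_n^*\in X^*$ with
$$\sup_{v\in E_n}\langle v-y_n,e_n^*\rangle<\inf_{u\in D_n}\langle u,e_n^*\rangle .$$
Choose $q_n$ on the segment $[v_0-y_n,u_0]$ so that $\langle q_n,e_n^*\rangle$ lies strictly between these two numbers. Choose unit vectors $p_n\in\ker e_n^*$ and $p_n^*\in X^*$ with $\langle p_n,p_n^*\rangle=1$. The points
$$w_n^0:=(q_n,0),\qquad w_n^1:=(q_n+p_n,-p_n^*)$$
form bounded sequences, and $c(w_n^1-w_n^0)=-1$.

Fix $i\in\{0,1\}$ and write $w_n^i=(q,q^*)$. Apply Proposition 3.2 twice, with the same large $K$ and with constant operators as $T_2$:

- to $S_1=M\cap nU$, $S_2=\{(q,q^*)\}$ and $e^*=-e_n^*$;
- to $S_1=(N\cap nU)-(y_n,0)$, $S_2=\{(q,0)\}$ and $e^*=e_n^*$.

We obtain everywhere defined $M_n^i,N_n^i\in\mathfrak D(X)$, which converge boundedly to $M$ and $N$ by Proposition 3.1(a). They contain $(q,q^*-Ke_n^*)$ and $(q,Ke_n^*)$, respectively. Hence $w_n^i\in M_n^i+N_n^i$.

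Now interlace the sequences for $i=0$ and $i=1$. A bounded limit $H$ of the resulting sums would be monotone and would satisfy $d(w_n^i,H)\to0$ for both $i$. This contradicts $c(w_n^1-w_n^0)=-1$. □

The restriction on the dimension is needed: on $\mathbb R$, with $M=N$ the normal cone operator of $\{0\}$, assertion (c) holds and (a) does not.

**Corollary 5.3.** *On every nonreflexive Banach space there are $M,N$ of type (D), with $N$ everywhere defined, and maximal monotone operators $M_n$ such that $(M_n)\xrightarrow{b}M$ but $(M_n+N)$ does not converge boundedly to $M+N$.*

*Proof.* Up to an isomorphism, the space is $X\times\mathbb R$ with $X$ nonreflexive. Let $M:=F$ and $M_n:=F_n$ be the operators from the proof of Theorem 4.6, and let $N$ be the subdifferential of $(x,y)\mapsto|y|$. The graph of $M+N$ contains the origin.

If the sums converged, there would be $(x_n,y_n,x_n^*,y_n^*)\in F_n$ and $s_n\in\partial|\cdot|(y_n)$ with $(x_n,y_n,x_n^*,y_n^*+s_n)\to0$. These points of $F_n$ are bounded, so $(F_n)\xrightarrow{b}F$ gives $y_n^*\to0$. Then $s_n\to0$, whence $y_n=0$ for large $n$. Thus $(x_n,x_n^*)\in T_n$ and $\|x_n^*\|\ge\frac1{12}$, a contradiction. □

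When $X$ and $Y$ are reflexive, Corollary 5.1 contains [14, Cors. 5.2–5.4] and adds a rate to them. Corollary 5.3 shows that even the interiority assumption of [3] and [12] does not ensure convergence for general maximal monotone operators beyond that setting.

## References

[1] S. Adly, H. Attouch and R. T. Rockafellar, *Preservation or not of the maximally monotone property by graph-convergence*, J. Convex Anal. 30 (2023), 413–440.

[2] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, 125–133.

[3] H. Attouch, A. Moudafi and H. Riahi, *Quantitative stability analysis for maximal monotone operators and semi-groups of contractions*, Nonlinear Anal. 21 (1993), 697–723.

[4] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

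[5] O. Bueno, Y. García and M. Marques Alves, *Lower limits of type (D) monotone operators in general Banach spaces*, arXiv:1412.6195.

[6] O. Bueno and B. F. Svaiter, *A non-type (D) operator in $c_0$*, Math. Program. 139 (2013), 81–88.

[7] S. Fitzpatrick, *Representing monotone operators by convex functions*, Workshop/Miniconference on Functional Analysis and Optimization, Austral. Nat. Univ., Canberra, 1988, 59–65.

[8] J.-P. Gossez, *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, J. Math. Anal. Appl. 34 (1971), 371–395.

[9] R. C. James, *Weak compactness and reflexivity*, Israel J. Math. 2 (1964), 101–119.

[10] M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Anal. 15 (2008), 693–706.

[11] M. Marques Alves and B. F. Svaiter, *On Gossez type (D) maximal monotone operators*, J. Convex Anal. 17 (2010), 1077–1088.

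[12] T. Pennanen, J. Revalski and M. Théra, *Graph-distance convergence and uniform local boundedness of monotone mappings*, Proc. Amer. Math. Soc. 131 (2003), 3721–3729.

[13] T. Pennanen, R. T. Rockafellar and M. Théra, *Graphical convergence of sums of monotone mappings*, Proc. Amer. Math. Soc. 130 (2002), 2261–2269.

[14] J.-P. Penot and C. Zălinescu, *On the convergence of maximal monotone operators*, Proc. Amer. Math. Soc. 134 (2006), 1937–1946.

[15] R. R. Phelps, *Lectures on maximal monotone operators*, Extracta Math. 12 (1997), 193–230.

[16] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), 130–143.

[17] S. Simons, *Quasidense monotone multifunctions*, Set-Valued Var. Anal. 26 (2018), 5–26; cited with the numbering of arXiv:1612.02500.

[18] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. 6 (2005), 1–22.

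[19] M. D. Voisei and C. Zălinescu, *Strongly-representable monotone operators*, J. Convex Anal. 16 (2009), 1011–1033; cited with the numbering of arXiv:0802.3640.

[20] W. Yang, *Sharp lower bounds on the Haraux function beyond reflexivity*, arXiv:2608.13139.

[21] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.
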